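\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Proof}{\noindent{\bf\underbar{Proof}.}\ }
\newcommand{\eop}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dom}{\operatorname{dom}}

\title{Identification of a relaxation kernel from one boundary measurement in the least possible time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
One record of the flux, taken on a body initially at rest, identifies the relaxation kernel of a diffusive or viscoelastic system with memory. We prove this in every dimension, for smooth and singular kernels alike, and for every instrument whose reading is not identically zero. If the signal reaches the instrument at time $T_0$, the record on $(0,T)$ determines the kernel on $(0,T-T_0)$ and on no larger interval. The kernel is obtained from a linear moment problem, by an explicit and logarithmically stable formula.

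\section{Introduction}

We are concerned with the equation
\begin{equation}\label{eq:sys}
w'=\int_0^t N(t-s)\Delta w(s)\dd s ,
\end{equation}
where $w=w(x,t)$ and $x$ ranges in a bounded region $\Omega\subseteq\mathbb R^d$. It models viscoelastic bodies, non-Fickian diffusion and heat conduction with memory~\cite{GP,Pruss}. We use the language of the last application. Thus $w$ is a temperature and the density of the flux is $-N*\nabla w$, where $*$ is convolution on $(0,t)$. The \emph{relaxation kernel} $N$ characterizes the material, and the problem is to recover it from the flux which crosses a part of $\partial\Omega$.

Pandolfi showed that \emph{two} measurements reduce this problem to a deconvolution, first for a bar~\cite{P15} and then in any dimension~\cite{P16}. In one experiment the body starts from rest and is heated at the boundary. In the other it starts from a special nonzero temperature. It is assumed in~\cite{P16} that $N\in C^2$, that $N(0)>0$, and that the instrument detects a certain stationary flux. Avdonin and Pandolfi~\cite{AP} extended the method to kernels of Abel type when $d=1$. The special initial temperature is a delicate requirement. It is produced by heating a stable system for a long time, and this leaves a past history which~\eqref{eq:sys} does not take into account.

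Here we prove that \emph{the experiment from rest is sufficient.} We also remove the smoothness of the kernel, replace the condition on the instrument by a necessary and sufficient one, and find the exact interval on which the kernel is determined.

Other results based on a single observation are known. The usual method differentiates the observation and solves a nonlinear Volterra equation, see for example~\cite{Guidetti,Janno01} and the references in~\cite{SSV}. It relies on a nondegenerate response at $t=0$, while an instrument far from the heater may read zero on a whole interval. Janno and von Wolfersdorf~\cite{JW} combine the Fourier method with the Laplace transform, as we shall do, and use data on $(0,+\infty)$. The closest result for a finite interval is due to Avdonin, Ivanov and Wang~\cite{AIW}. They prove a local uniqueness theorem of Borg--Marchenko type when $d=1$, the flux is read at the heated end, and $\hat N(p)=a^2/p+O(p^{-2})$. The loss of a travel time appears in~\cite{BKK}, for a point source in $\mathbb R^3$ and a memory term of order zero.

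Among the recent papers, \cite{Janno24} identifies completely monotone kernels in subdiffusion, where the evolution is analytic in time, and~\cite{SSV} identifies the order of a singularity. Space dependent kernels are studied in~\cite{CHS,GS} by means of infinitely many experiments. To our knowledge, the case of one finite record from rest, with a general body, instrument and kernel, has not been settled.

\subsection{The assumptions}

The boundary of $\Omega$ is of class $C^2$ and $\gamma_1$ is the exterior normal derivative. All the data are real, and a hat denotes the Laplace transform.

We call a kernel $N\neq0$ \emph{admissible} when there exists $\omega\ge0$ such that
\begin{equation}\label{eq:adm}
e^{-\omega t}N(t)\in L^1(0,+\infty),\qquad \re\hat N(p)\ge0\quad\text{for }\re p\ge\omega .
\end{equation}
The number $\omega$ need not be known. Condition~\eqref{eq:adm} is weaker than the thermodynamic requirement that $\hat N$ be positive real. It holds for the kernels of~\cite{AP}, and in particular for sums of Abel kernels and decaying exponentials with positive coefficients. By Lemma~\ref{lem:k} below, it also holds for every $C^2$ kernel with $N(0)>0$, after a modification for $t>T$ which has no effect on $(0,T)$.

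The same lemma shows that the \emph{speed}
\[
c=\lim_{p\to+\infty}\sqrt{p\hat N(p)}\in(0,+\infty]
\]
exists. By the initial value theorem, $c^2=N(0+)$ whenever this last limit exists, finite or not.

The experiment is
\begin{equation}\label{eq:exp}
w(x,0)=0\ \text{ in }\Omega,\qquad w(x,t)=f_0(x)\int_0^tg(s)\dd s\ \text{ on }\partial\Omega .
\end{equation}
Here $f_0\in L^2(\partial\Omega)$, $g$ is locally integrable, and time is counted from the beginning of the heating, so that $0\in\supp g$. The instrument is described by a weight $m\in L^2(\partial\Omega)$ and it reads the entering flux
\[
Y(t)=\int_{\partial\Omega}m\,\gamma_1(N*w)\dd\sigma .
\]
Let $u$ and $v$ be the harmonic functions with boundary values $f_0$ and $m$. As in~\cite{P16}, we assume that the number
\[
\kappa=\int_{\partial\Omega}m\,\gamma_1u\dd\sigma
\]
is defined. This is so if $f_0$ and $m$ have disjoint supports or, by duality, if they both belong to $H^{1/2}(\partial\Omega)$. The condition imposed on the instrument in~\cite{P16} is $\kappa\neq0$. We do not impose it, and $f_0$, $m$ may change sign.

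\section{Notations and description of the algorithm}

Let $A$ be the laplacian with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and let $\{\phi_n\}$ be a real orthonormal basis of $L^2(\Omega)$ with $A\phi_n=-\lambda_n^2\phi_n$, $\lambda_n>0$. The Fourier coefficients of $u$ and $v$ are $u_n$ and $v_n$. We put $a_n=u_nv_n$, so that $\sum|a_n|<+\infty$, and
\begin{equation}\label{eq:psi}
\psi(k)=\frac{\kappa}{k^2}+\sum_{n=1}^{+\infty}\frac{a_n\lambda_n^2}{k^2+\lambda_n^2},
\qquad
\ell=-\limsup_{k\to+\infty}\frac{\log|\psi(k)|}{k}.
\end{equation}
These quantities depend on $\Omega$, $f_0$ and $m$, and \emph{not on the material.}

For $k\ge 1$ each term of $\psi$ tends monotonically to zero. Hence $\psi(+\infty)=0$ and
\[
V(k)=\int_k^{+\infty}|\psi'(s)|\dd s\le|\kappa|+\sum|a_n| .
\]
If $\psi\not\equiv0$, then $\psi$ is analytic and not constant. So $V$ is a strictly decreasing map of $[1,+\infty)$ onto $(0,V(1)]$.

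We write $y$ for the reading which corresponds to the ramp, $g=1$. We shall see that $y$ is continuous and that, for any $g$,
\begin{equation}\label{eq:deconv}
g*y=1*Y .
\end{equation}
Titchmarsh's theorem~\cite{Tit} states that $g*\eta=0$ on $(0,T)$ implies $\eta=0$ on $(0,T)$ when $0\in\supp g$. So $Y$ and $y$ determine each other on every interval $(0,T)$, and we describe the algorithm in terms of $y$.

The idea is as follows. It turns out that
\begin{equation}\label{eq:G}
G(p):=p\hat y(p)=\psi(k(p)),\qquad k(p)=\sqrt{p/\hat N(p)} .
\end{equation}
We cannot solve for $k(p)$ directly, since $\psi$ need not be injective. However, $k(p)$ is increasing for large $p$, and total variation is invariant under an increasing change of variable. Therefore
\begin{equation}\label{eq:mom}
\int_0^{+\infty}e^{-pt}N(t)\dd t
=p\left[V^{-1}\left(\int_p^{+\infty}|G'(s)|\dd s\right)\right]^{-2}
\end{equation}
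for large $p$. This is a linear moment problem for $N$. A finite record gives $G$ only up to an exponentially small error, and $V^{-1}$ may amplify this error a great deal. So we keep only those moments for which $G'(p)$ is not too small.

\paragraph{The algorithm.}
Let $T_0=\min\supp y$ be the time at which the instrument begins to respond. Let $T>T_0$ and $0<S<T-T_0$. We fix $\theta$, $h$ and $\Lambda$ such that
\begin{equation}\label{eq:par}
T_0<\theta<T-S,\qquad h>\frac{2}{T-S-\theta},\qquad\Lambda=2e^{hS}.
\end{equation}
The input is a large number $R$ and a record $\tilde y$ on $(0,T)$, which is either $y$ or an approximation of it.
\begin{enumerate}
\item Compute $\tilde G(p)=p\int_0^Te^{-pt}\tilde y(t)\dd t$. Call $p\in h\mathbb N$ a \emph{node} if $p\ge R$ and $|\tilde G'(p)|\ge e^{-\theta p}$.
\item Given $t\in(0,S]$, take the first nodes $p_1<\dots<p_J$, where $J$ is the least integer such that $\sum_{j=1}^J1/p_j\ge t$.
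\item At these nodes compute
\[
\tilde k(p)=V^{-1}\left(\int_p^{+\infty}|\tilde G'(s)|\dd s\right),\qquad
\nu(p)=\frac{p}{\tilde k(p)^2}.
\]
\item Put
\begin{equation}\label{eq:rec}
\tilde N_R(t)=\sum_{j=1}^Jb_j\,\nu(p_j),\qquad b_j=p_j\prod_{i\ne j}\frac{p_i}{p_i-p_j}.
\end{equation}
\end{enumerate}
There is no iteration, and the temperature is never computed.

\begin{Theorem}\label{thm:main}
Let $N$ be admissible. If $\psi\equiv0$, then $Y=0$, whatever the kernel. If $\psi\not\equiv0$, then $0\le\ell<+\infty$ and
\[
T_0=\ell/c\qquad(T_0=0\ \text{ when }c=+\infty).
\]
In this case the following holds for every $T>T_0$.
\begin{itemize}
\item[(a)] Let $N_1$ be any admissible kernel and let $Y_1$ be its reading. Then
\[
Y_1=Y\ \text{ on }(0,T)\quad\Longleftrightarrow\quad N_1=N\ \text{ a.e.\ on }(0,T-T_0).
\]
\item[(b)] Let $0<S<T-T_0$ and $\tilde y=y$. For large $R$ the function $\tilde N_R$ is defined on $(0,S]$, and $\tilde N_R(t)\to N(t)$ as $R\to+\infty$ at every Lebesgue point $t\in(0,S]$ of $N$.
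\item[(c)] Let $\|y^\delta-y\|_{L^2(0,T)}\le\delta$. Take $\tilde y=0$ on $(0,\delta)$, $\tilde y=y^\delta$ on $(\delta,T)$, and $R=\log(1/\delta)/(9\Lambda T)$. Then the convergence in {\rm(b)} persists as $\delta\to0$. If $N$ is of class $C^2$ in a neighborhood of $[t_0,S]$, $t_0>0$, then for small $\delta$
\[
\sup_{t_0\le t\le S}|\tilde N_R(t)-N(t)|\le\frac{C}{\log(1/\delta)},
\]
where $C$ does not depend on $\delta$ or $y^\delta$.
\end{itemize}
\end{Theorem}

\subparagraph{On the interval.}
By Lemma~\ref{lem:k}, we can add to $N$ any smooth function with compact support in $(T-T_0,+\infty)$ and still have an admissible kernel. By (a), the record on $(0,T)$ does not change. So no method can identify $N$ on a larger interval.

The choice $N=1$ shows that $\ell$ is the arrival time for the wave equation with unit speed. For a bar heated at one end and observed at the other, $\ell$ is the length of the bar. If $m=f_0\neq0$ belongs to $H^{1/2}(\partial\Omega)$, then all the terms of $\psi$ are nonnegative and $\ell=0$. In this case (a) extends the local theorem of~\cite{AIW} to every dimension and every admissible kernel.

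\subparagraph{On the instrument.}
Inspection of the poles shows that $\psi\equiv0$ if and only if $\kappa=0$ and $\sum_{\lambda_n=\lambda}a_n=0$ for every $\lambda$. So $\kappa\ne0$ implies $\psi\not\equiv0$.

The converse is false. Let $\Omega$ be the unit disc and let $f_0\ge0$, $f_0\neq0$. On an arc disjoint from $\supp f_0$, the function
\[
\gamma_1u(\alpha)=-\frac1{4\pi}\int_0^{2\pi}\frac{f_0(\beta)}{\sin^2((\alpha-\beta)/2)}\dd\beta
\]
is strictly concave, hence not constant. So there is a weight $m$ supported in this arc with $\kappa=0$ and $\int m\dd\sigma\ne0$. The first eigenvalue is simple and $\gamma_1\phi_1$ is a nonzero constant. Thus $a_1$ is a nonzero multiple of $\int f_0\dd\sigma\int m\dd\sigma$, and $\psi\not\equiv0$.

\section{Justification of the algorithm}

The letters $C$, $C_1$, $C_2$ denote positive constants. They may depend on the kernels, on $\Omega$, $f_0$, $m$ and on the fixed parameters, but not on $p$, $R$ or $\tilde y$.

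\paragraph{We begin with the flux.}
Let $z_n$ solve $z_n'=-\lambda_n^2N*z_n$, $z_n(0)=1$. The function $\varphi=e^{-\omega t}z_n$ satisfies $\varphi'=-\omega\varphi-\lambda_n^2N_\omega*\varphi$, where $N_\omega=e^{-\omega t}N$. By~\eqref{eq:adm} and the Plancherel identity, $\int_0^t\varphi\,(N_\omega*\varphi)\dd s\ge0$. Hence $\varphi^2\le1$, that is,
\begin{equation}\label{eq:zn}
|z_n(t)|\le e^{\omega t}.
\end{equation}
The function $w_0=w-(1*g)u$ vanishes on the boundary and solves $w_0'=A(N*w_0)-gu$. So the mild solution of~\eqref{eq:sys}, \eqref{eq:exp} is
\[
w=(1*g)u-\sum_{n=1}^{+\infty}u_n(g*z_n)\phi_n .
\]
Let $g=1$. Since $\lambda_n^2\,1*N*z_n=1-z_n$, the function $N*w_0$ is continuous with values in $\dom A$, and $A(N*w_0)=\sum u_n(1-z_n)\phi_n$. Green's formula gives $\int_{\partial\Omega}m\gamma_1\phi\dd\sigma=\int_\Omega vA\phi\dd x$ for $\phi\in\dom A$. We obtain
\begin{equation}\label{eq:y}
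y(t)=\kappa\,(1*1*N)(t)+\sum_{n=1}^{+\infty}a_n\bigl(1-z_n(t)\bigr).
\end{equation}
By~\eqref{eq:zn}, $y$ is continuous and $|y(t)|\le C(1+t)e^{\omega t}$. For a general $g$, the function $1*w$ is the convolution of $g$ with the ramp solution. This gives~\eqref{eq:deconv}, and defines $Y$ as the distribution $(g*y)'$.

Up to sign, the series in~\eqref{eq:y} is the time integral of the flux due to the initial temperature $u$. So~\eqref{eq:y} is the identity of~\cite{P16}, now valid for all admissible kernels. In that paper the series is supplied by the additional experiment.

We have $\hat z_n=1/(p+\lambda_n^2\hat N)$. Transforming~\eqref{eq:y} term by term we get~\eqref{eq:G} for $\re p>\omega$. (We see below that $\hat N\neq0$ there. The choice of the root is immaterial because $\psi$ is even.) In particular $Y=0$ if $\psi\equiv0$. \emph{From now on $\psi\not\equiv0$.}

We shall also need a bound near $t=0$. The harmonic function $u$ has boundary values in $L^2(\partial\Omega)$, so $u\in H^{1/2}(\Omega)$, see~\cite{JK}. In particular $u\in H^{1/4}(\Omega)=\dom(-A)^{1/8}$, see~\cite{LM}, and $\sum\lambda_n^{1/4}|a_n|<+\infty$. On $[0,T]$ we have $|1-z_n(t)|\le C\min\{1,\lambda_n^2t\}\le C\lambda_n^{1/4}t^{1/8}$. Hence
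\begin{equation}\label{eq:small}
|y(t)|\le Ct^{1/8},\qquad0\le t\le T .
\end{equation}

\paragraph{Next we examine $k(p)$.}

\begin{Lemma}\label{lem:k}
Let $N$ be admissible.
\begin{itemize}
\item[(i)] We have $\re\hat N(p)>0$ for $\re p>\omega$, and the speed $c$ exists. As $p\to+\infty$, $k(p)\to+\infty$ and $k(p)/p\to1/c$.
\item[(ii)] For large real $p$ we have $0<k'(p)\le C$.
\item[(iii)] If $\chi\in C^2([0,+\infty))$ has bounded support and $\chi(0)=0$, then $N+\chi$ is admissible.
\end{itemize}
\end{Lemma}
\Proof
Let $F(q)=\hat N(\omega+q)$. This function is bounded and continuous for $\re q\ge0$, and $F(+\infty)=0$. So $\re F$ is the Poisson integral of its boundary values:
\begin{equation}\label{eq:poisson}
\re F(q+i\xi)=\int_{\mathbb R}\frac{q\dd\mu(s)}{q^2+(\xi-s)^2},\qquad q>0,
\end{equation}
with $\dd\mu=\pi^{-1}\re F(is)\dd s\ge0$. If $\mu$ were zero then $F$ would be constant, hence zero. So $\mu\neq0$ and $\re F>0$. For real $q$, the function $qF(q)$ increases to $c^2=\mu(\mathbb R)$. This proves (i).

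Differentiating~\eqref{eq:poisson} with $\xi=0$ we find $q|F'(q)|\le F(q)\to0$ and
\[
q\bigl(F(q)-qF'(q)\bigr)=\int_{\mathbb R}\frac{2q^4\dd\mu(s)}{(q^2+s^2)^2}\longrightarrow2\mu(\mathbb R)>0 .
\]
Hence $\hat N-p\hat N'=F-qF'-\omega F'$ is positive for large $p=\omega+q$, and it is at most $C\hat N$. Since
\[
k'=\frac{k}{2p}\,\frac{\hat N-p\hat N'}{\hat N}
\]
and $k/p$ is bounded, we get (ii).

Finally, \eqref{eq:poisson} gives $\re\hat N(p)\ge C_1(\re p-\omega)/|p|^2$ for $\re p\ge\omega+1$, while two integrations by parts give $|\hat\chi(p)|\le C_2/|p|^2$. So $\re(\hat N+\hat\chi)>0$ when $\re p$ is large.\eop

Positive constants are admissible, so (iii) covers the kernels of~\cite{P16}, as we claimed. From (i), (ii) and~\eqref{eq:G} we obtain, for large $p$,
\begin{equation}\label{eq:var}
\int_p^{+\infty}|G'(s)|\dd s=V(k(p)),
\end{equation}
which is~\eqref{eq:mom}.

\paragraph{The arrival time.}
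For a function $F$ which is holomorphic and polynomially bounded in a right half plane, we put
\[
\tau(F)=-\limsup_{p\to+\infty}\frac{\log|F(p)|}{p}\in[0,+\infty].
\]
The identity
\[
\frac{\lambda^2}{k^2+\lambda^2}=1-\frac k2\left(\frac1{k+i\lambda}+\frac1{k-i\lambda}\right)
\]
shows that $|\psi(k)|\le C|k|$ for $\re k\ge1$. By Lemma~\ref{lem:PL} in the Appendix, $\ell=\tau(\psi)$ is finite. The same lemma and the Cauchy estimate give
\begin{equation}\label{eq:psibound}
|\psi(k)|+|\psi'(k)|\le C|k|e^{-\ell\re k},\qquad\re k\ge2 .
\end{equation}
Since $k(p)/p\to1/c$, it follows that $\tau(G)\ge\ell/c$. On the other hand, $k(p)$ takes every large value. So there is a sequence $p\to+\infty$ along which $k(p)^{-1}\log|G(p)|\to-\ell$, and $\tau(G)=\ell/c$. Lemma~\ref{lem:PL} now gives
\[
T_0=\tau(\hat y)=\tau(G)=\ell/c .
\]
We note also that $G(p)=-\int_p^{+\infty}G'(s)\dd s$. Hence
\begin{equation}\label{eq:Gprime}
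\tau(G')\le\tau(G)=T_0<\theta .
\end{equation}

\paragraph{The part of the kernel which the record does not see.}
We prove the implication $\Leftarrow$ in (a). Let $N_1=N$ on $(0,T-T_0)$, and let $k_1$, $G_1$, $y_1$ correspond to $N_1$. For real $p\to+\infty$ we have $\hat N-\hat N_1=O(e^{-(T-T_0)p})$. So the two kernels have the same speed, and
\[
k_1^2-k^2=\frac{k_1^2k^2}{p}(\hat N-\hat N_1)=O\bigl(p^3e^{-(T-T_0)p}\bigr).
\]
The mean value theorem and~\eqref{eq:psibound} give
\[
|G_1(p)-G(p)|\le Cp^4\exp\bigl(-(T-T_0)p-\ell\min\{k(p),k_1(p)\}\bigr).
\]
Hence $\tau(\hat y_1-\hat y)\ge T-T_0+\ell/c=T$. By Lemma~\ref{lem:PL}, $y_1=y$ on $(0,T)$, and so $Y_1=Y$ there.

\paragraph{There are enough nodes.}
We treat (b) and (c) together. We assume only that the record satisfies
\begin{equation}\label{eq:noise}
\int_0^T|\tilde y(t)-y(t)|\,\frac{\dd t}{t}\le e^{-\Lambda TR}.
\end{equation}
This is trivial in case (b). In case (c), \eqref{eq:small} and the Schwarz inequality bound the integral by $C\delta^{1/8}+\delta^{1/2}$. For small $\delta$ this is less than $\delta^{1/9}=e^{-\Lambda TR}$.

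We have
\[
G'(p)-\tilde G'(p)=\int_T^{+\infty}(1-pt)e^{-pt}y\dd t+\int_0^T(1-pt)e^{-pt}(y-\tilde y)\dd t .
\]
The first term is $O(pe^{-Tp})$, and so is the integral of its modulus over $(p,+\infty)$. For the second term we use~\eqref{eq:noise} together with $|1-pt|e^{-pt}\le1\le T/t$ and $\int_0^{+\infty}|1-pt|e^{-pt}\dd p\le1/t$. Recalling~\eqref{eq:var}, we get for large $R$ and $R\le p\le\Lambda R$
\begin{equation}\label{eq:err}
|G'(p)-\tilde G'(p)|+\left|V(k(p))-\int_p^{+\infty}|\tilde G'(s)|\dd s\right|\le Cpe^{-Tp}.
\end{equation}
Since $\theta<T$, this has two consequences for the points $p\in h\mathbb N\cap[R,\Lambda R]$ when $R$ is large:
\begin{equation}\label{eq:nodes}
|G'(p)|>2e^{-\theta p}\ \Longrightarrow\ p\text{ is a node}\ \Longrightarrow\ |G'(p)|\ge\tfrac12e^{-\theta p}.
\end{equation}
By~\eqref{eq:Gprime} and Lemma~\ref{lem:dens}, the first condition fails at only $o(R)$ of these points. So the sum of the reciprocals of the nodes in $[R,\Lambda R]$ tends to $(\log\Lambda)/h$, which is larger than $S$. Thus, for large $R$, the second step of the algorithm can be performed for every $t\in(0,S]$, and
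\begin{equation}\label{eq:range}
R\le p_1<\dots<p_J\le\Lambda R,\qquad
t\le\bar t:=\sum_{j=1}^J\frac1{p_j}\le t+\frac1R .
\end{equation}

\paragraph{The moments are accurate at the nodes.}
Let $R$ be large, let $p\le\Lambda R$ be a node, and put $k_0=k(p)$. Then $5\le k_0\le Cp$. From $G'(p)=\psi'(k_0)k'(p)$, \eqref{eq:nodes} and Lemma~\ref{lem:k} we get
\[
|\psi'(k_0)|\ge C_1e^{-\theta p}.
\]
We need a similar lower bound for the averages of $|\psi'|$ near $k_0$.

Let $Q$ be the Taylor polynomial of $\psi'$ at $k_0$ of order $D=\lceil\theta p\rceil$. By~\eqref{eq:psibound}, $|\psi'|\le Cp$ on the disc $|k-k_0|\le3$. So $|\psi'-Q|\le Cp\,3^{-\theta p}$ on $[k_0-1,k_0+1]$.

Let $I$ be an interval of length $r\le1$ with $k_0$ as an end point. We expand $Q$ in the Legendre polynomials of $I$, which are bounded by $1$, and we find
\[
|Q(k_0)|\le\sum_{i=0}^D\frac{2i+1}{r}\int_I|Q|=\frac{(D+1)^2}{r}\int_I|Q| .
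\]
Now $Q(k_0)=\psi'(k_0)$, $\theta>0$ and $3>e$. Hence, for large $R$ and $0<r\le1$,
\[
|V(k_0\pm r)-V(k_0)|\ge r\left(\frac{C_1e^{-\theta p}}{(D+1)^2}-Cp\,3^{-\theta p}\right)\ge C_2\,r\,p^{-2}e^{-\theta p}.
\]
We choose $r=(C/C_2)p^3e^{-(T-\theta)p}$, with $C$ as in~\eqref{eq:err}. This is less than $1$ for large $R$. By~\eqref{eq:err}, the number $\int_p^{+\infty}|\tilde G'|\dd s$ lies between $V(k_0+r)$ and $V(k_0-r)$. So $\tilde k(p)$ is defined and $|\tilde k(p)-k_0|\le r$. As $\hat N(p)=p/k_0^2$, we conclude that
\begin{equation}\label{eq:nu}
|\nu(p)-\hat N(p)|\le Cp^4e^{-(T-\theta)p}.
\end{equation}

\paragraph{Convergence.}
Let $0<t_0\le t\le S$ and $K(s)=\sum_{j=1}^Jb_je^{-p_js}$. Then
\[
\tilde N_R(t)-\int_0^{+\infty}K(s)N(s)\dd s=\sum_{j=1}^Jb_j\bigl(\nu(p_j)-\hat N(p_j)\bigr).
\]
By~\eqref{eq:par}, the number $\varepsilon=T-\theta-S-2/h$ is positive. Lemma~\ref{lem:K}, \eqref{eq:range} and~\eqref{eq:nu} bound the right hand side by
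\[
C\sum_{j=1}^Jp_j^5e^{-(\varepsilon-1/R)p_j}\le CR^6e^{-\varepsilon R}.
\]
By the same lemma, $K$ is a probability density with mean $\bar t$, and
\[
\left|\int_0^{+\infty}KN\dd s-N(t)\right|\le C\sqrt R\int_0^{+\infty}e^{-\sqrt R|s-t|}|N(s)-N(t)|\dd s .
\]
Since $e^{-\omega s}N(s)$ is integrable, the contribution of the points outside a fixed neighborhood of $t$ is exponentially small in $\sqrt R$. The remaining part tends to zero if $t$ is a Lebesgue point, as for any approximate identity with an even, decreasing, integrable profile. This proves (b) and the convergence in (c).

If $N$ is of class $C^2$ near $[t_0,S]$, Taylor's formula gives, uniformly in $t$,
\[
\int_0^{+\infty}KN\dd s-N(t)=N'(t)(\bar t-t)+O\left(\int_0^{+\infty}K(s)(s-t)^2\dd s\right)+O\left(\frac1R\right).
\]
Each term is $O(1/R)$. This is the estimate in (c).

It remains to prove the implication $\Rightarrow$ in (a). If $Y_1=Y$ on $(0,T)$ then $y_1=y$ there. Since $T>T_0$, the two arrival times coincide. So the algorithm can be run with the same parameters, and it produces the same functions $\tilde N_R$ for the two kernels. By (b), $N_1=N$ a.e.\ on $(0,S)$ for every $S<T-T_0$. The proof of Theorem~\ref{thm:main} is complete.\eop

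\subparagraph{On the price of using one measurement.}
The method of~\cite{P16} needs only the number $\kappa$ and is linear in the data. Ours needs the function $\psi$, and the moments depend nonlinearly on the record. Moreover the estimate in (c) is logarithmic. We do not claim that its exponent is optimal, but we show that \emph{no method achieves a power of $\delta$} in the generality of the theorem.

Let $\ell>0$ and $t_0>0$. Let $\chi(t)=(4\pi t^3)^{-1/2}e^{-1/(4t)}$, so that $\hat\chi(p)=e^{-\sqrt p}$. For large $\rho$ we compare
\[
N(t)=(\pi t)^{-1/2}\quad\text{and}\quad N_\rho=N+\eta,\qquad\eta(t)=\rho^{-2}\chi(t)\cos\rho(t-t_0).
\]
The functions $\eta$ are bounded in $C^2$ uniformly in $\rho$. For $\re p\ge1$,
\[
|\hat\eta(p)|\le\rho^{-2}\max_\pm e^{-\sqrt{|p\pm i\rho|/2}},\qquad\text{hence}\quad|p^{1/2}\hat\eta(p)|\le C\rho^{-3/2}.
\]
Since $\hat N(p)=p^{-1/2}$, the kernel $N_\rho$ is admissible with $\omega=1$. We have $k=p^{3/4}$ and $k_\rho=p^{3/4}(1+p^{1/2}\hat\eta)^{-1/2}$. If $\re p=16$, the points of the segment which joins them have real part at least $|p|^{3/4}/4\ge2$. So~\eqref{eq:G} and~\eqref{eq:psibound} give
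\[
|\hat y_\rho(p)-\hat y(p)|\le C|p|e^{-\ell|p|^{3/4}/4}|\hat\eta(p)| .
\]
We invert the transform on this line, treating $|p|\le\rho/2$ and $|p|>\rho/2$ separately. We find $\|y_\rho-y\|_{L^2(0,T)}\le\delta:=Ce^{-\sqrt\rho/2}$. But
\[
|N_\rho(t_0)-N(t_0)|=\chi(t_0)\rho^{-2}\ge C_1\bigl(\log(1/\delta)\bigr)^{-4}.
\]

\section{Appendix: three lemmas on Laplace transforms}

In the first two lemmas $F$ is holomorphic in a neighborhood of a half plane $\re p\ge a>0$, and $|F(p)|\le M|p|^r$ in this half plane, for some $M>0$ and $r\ge0$. The first lemma is classical.

\begin{Lemma}\label{lem:PL}
For every finite $\tau\in[0,\tau(F)]$ we have
\[
|F(p)|\le M|p|^re^{-\tau(\re p-a)},\qquad\re p\ge a .
\]
In particular $\tau(F)<+\infty$ unless $F\equiv0$. If $e^{-at}\eta\in L^1(0,+\infty)$, then $\tau(\hat\eta)=\inf\supp\eta$.
\end{Lemma}
\Proof
Let $0\le\tau<\tau(F)$. The function $e^{\tau(p-a)}p^{-r}F(p)$ is of exponential type. It is bounded on the real half axis, and bounded by $M$ on the line $\re p=a$. The Phragm\'en--Lindel\"of principle~\cite[Ch.~1]{Boas}, applied first to the two quadrants and then to the half plane, shows that it is bounded by $M$. The case $\tau=\tau(F)$ is trivial or follows by a limit.

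It is clear that $\tau(\hat\eta)\ge\inf\supp\eta$. Conversely, for finite $\tau\in[0,\tau(\hat\eta)]$ the function $e^{\tau p}\hat\eta(p)/p$ belongs to the Hardy space $H^2$ of a half plane, by the first part. The Paley--Wiener theorem gives $1*\eta=0$ on $(0,\tau)$.\eop

The next lemma is a variant of classical results on growth along sequences, due to V.~Bernstein and Levinson, see~\cite[Ch.~10]{Boas}. We give a direct proof.

\begin{Lemma}\label{lem:dens}
Let $\tau(F)<\theta$ and $h>0$. The number of points $p\in h\mathbb N\cap[R,2R]$ such that $|F(p)|\le2e^{-\theta p}$ is $o(R)$ as $R\to+\infty$.
\end{Lemma}
\Proof
Let $\varepsilon=\theta-\tau(F)$ and $B(q)=M^{-1}(q+a)^{-r}e^{\tau(F)q}F(q+a)$. Then $\tau(B)=0$ and, by Lemma~\ref{lem:PL}, $|B|\le1$ for $\re q\ge0$.

Suppose that the assertion is false. We translate the exceptional points by $-a$ and keep one out of every $\lceil H/h\rceil$, where $H=16/\varepsilon$. For some $\beta>0$ and arbitrarily large $R$, we obtain points $q_1<\dots<q_J$ in $[R/2,2R]$ such that
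\[
J\ge\beta R,\qquad q_{j+1}-q_j\ge H,\qquad|B(q_j)|\le Ce^{-\varepsilon R}.
\]
Let $P(q)=\prod_{j}(q-q_j)/(q+q_j)$. We have
\[
\frac1{|P'(q_j)|}=2q_j\prod_{i\ne j}\frac{q_i+q_j}{|q_i-q_j|}
\le4R\,\frac{(4R/H)^{j-1}}{(j-1)!}\,\frac{(4R/H)^{J-j}}{(J-j)!}\le4Re^{\varepsilon R/2}.
\]
So $\sum_j|B(q_j)/P'(q_j)|\to0$ as $R\to+\infty$. The function
\[
\frac{B(q)}{P(q)}-\sum_{j=1}^J\frac{B(q_j)}{P'(q_j)(q-q_j)}
\]
is holomorphic and bounded in the right half plane. Its modulus is at most $1+o(1)$ on the imaginary axis, hence everywhere. For a fixed $q>0$ this gives
\[
|B(q)|\le(1+o(1))|P(q)|\le(1+o(1))\exp\Bigl(-2q\sum_j\frac1{q_j}\Bigr)\le(1+o(1))e^{-\beta q}.
\]
Thus $|B(q)|\le e^{-\beta q}$ for every $q>0$, which contradicts $\tau(B)=0$.\eop

The sums~\eqref{eq:rec} belong to a known family of real inversion formulas, see~\cite{Feller,HW}. The fact that a Laplace transform can be inverted on a M\"untz sequence in spite of exponentially small errors is in Baeumer~\cite{Baeumer}. The last lemma contains the estimates we used.

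\begin{Lemma}\label{lem:K}
Let $p_1,\dots,p_J\in h\mathbb N$ satisfy~\eqref{eq:range} with $0<t_0\le t\le S$, and let $b_j$ be given by~\eqref{eq:rec}. Then $K(s)=\sum b_je^{-p_js}$ is a probability density on $(0,+\infty)$ with mean $\bar t$. For large $R$,
\[
|b_j|\le p_je^{(\bar t+2/h)p_j},\qquad K(s)\le C\sqrt R\,e^{-\sqrt R|s-t|},
\]
where $C$ depends only on $t_0$, $S$ and $\Lambda$.
\end{Lemma}
\Proof
By partial fractions, $\hat K(q)=\prod_jp_j/(p_j+q)$. So $K$ is the convolution of the densities $p_je^{-p_js}$, which proves the first assertion.

We fix $j$ and put $\alpha=p_j/h$. The factors with $i<j$ give
\[
\prod_{i<j}\frac{p_i}{p_j-p_i}\le\frac{\alpha^{j-1}}{(j-1)!}\le e^\alpha .
\]
If $i=j+n$, $n\ge1$, then $p_j/p_i\le\alpha/(\alpha+n)$. The function $-\log(1-s)-s$ is increasing on $(0,1)$, so
\[
\log\frac{p_i}{p_i-p_j}-\frac{p_j}{p_i}\le\log\Bigl(1+\frac\alpha n\Bigr)-\frac{\alpha}{\alpha+n}.
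\]
As a function of $n>0$, the right hand side is positive and decreasing, with primitive $n\log(1+\alpha/n)$. So its sum over $n\ge1$ is at most $\alpha$. Hence $\prod_{i>j}p_i/(p_i-p_j)\le e^{\bar tp_j+\alpha}$, and the bound for $b_j$ follows.

Now let $R\ge4$ and $\beta=\pm\sqrt R$, so that $|\beta|\le p_j/2$. The Fourier transform of $e^{\beta s}K(s)$, extended by zero for $s<0$, is $\prod_jp_j/(p_j-\beta+i\xi)$. We use $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, and $\beta^2\sum p_j^{-2}\le\bar t$. The modulus of the transform is then at most
\[
e^{\beta\bar t+\bar t}\left(1+\frac{\xi^2}{4\Lambda^2R^2}\right)^{-J/2}
\le e^{\beta\bar t+\bar t}\left(1+\frac{J\xi^2}{8\Lambda^2R^2}\right)^{-1},
\]
since $J\ge t_0R\ge2$ for large $R$. Fourier inversion gives
\[
e^{\beta(s-\bar t)}K(s)\le CR/\sqrt J\le C\sqrt R .
\]
We choose the sign of $\beta$ equal to that of $s-\bar t$, and recall that $|\bar t-t|\le1/R$.\eop

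\end{document}
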